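\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sh}{sh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1: #2}\par\noindent}

\begin{document}

\title{Pollard's Central Limit Theorem for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
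For independent data, a finite uniform entropy integral yields a maximal inequality and a uniform central limit theorem. For martingales both can fail, even over half-lines, and the available results rely on mixing rates, Lipschitz conditions on the increments, or sequential notions of entropy. We find the exact information condition under which the classical theory survives. Let $\iota$ be the log-likelihood ratio of an observation under its conditional law given the past against its marginal law. If $\int_0^\infty \P(\iota>u^2)^{1/2}\,du$ is finite, then every bounded class with a finite uniform entropy integral indexes a stationary martingale empirical process with a Gaussian mixture strong approximation. Neither mixing nor ergodicity is assumed. No weaker tail condition suffices for any class of sets of infinite Littlestone dimension; in particular, finite mutual information is not enough. The result rests on a non-asymptotic inequality for arbitrary adapted data, which permits unbounded envelopes and loses no logarithm of the sample size. We give applications to time series specification tests and to sequential Rademacher complexity.
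\end{abstract}

\section{Introduction}

A Gaussian approximation for an empirical process has two steps: couple the process on a finite net, and bound its oscillations around the net. Cattaneo, Masini and Underwood (2025) carried out the first step for martingales in great generality by extending Yurinskii's coupling. Fang, Koike and Su (2026) and Su and Sun (2026) have since obtained further finite-dimensional bounds.

The second step is less well understood. For independent data it follows from the uniform entropy condition of Koltchinskii and of Pollard (1982). This condition concerns only the class of functions, and it covers VC-type classes, their convex hulls, and functions of bounded variation. For martingales, Cattaneo et al.\ (2025, Proposition~3.1) assume instead that the increments of the process are Lipschitz in an Orlicz norm, and they verify this in their application using exponential mixing. Their rates for general VC-type classes, like those of Cattaneo, Masini and Underwood (2026), are for independent data. Some restriction is unavoidable, since an adapted sequence can violate even the uniform law of large numbers over half-lines (Rakhlin, Sridharan and Tewari, 2015).

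This paper identifies the restriction which is needed. It concerns how much the past reveals about a single observation, and places no limit on how long the dependence lasts. There are three main results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Pollard's \emph{maximal inequality} holds for arbitrary adapted data, with one extra term which measures information.
\item Pollard's \emph{central limit theorem} holds for every stationary martingale empirical process for which this information term is finite.
\item The information condition is \emph{sharp}, and it is sharp separately for every class of sets which contains arbitrarily long sequences of thresholds.
\end{enumerate}

Earlier uniform limit theorems for martingales (Levental, 1989; Nishiyama, 2000; van der Vaart and van Zanten, 2005) require the quadratic variations of all increments to be dominated simultaneously by a non-random metric. Nishiyama (2026) pursues a different route which avoids entropy. Under absolute regularity with a rate, uniform central limit theorems are due to Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Rio (1998). Sequential entropies (Rakhlin et al., 2015; Block, Dagan and Rakhlin, 2021) need no assumption on the data, but they give no useful bound for half-lines.

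The nearest antecedents of our inequality come from smoothed online learning. When the conditional densities are bounded by $K$, Haghtalab, Roughgarden and Shetty (2024) obtain a bound with leading term $\sqrt{nd\log(nK/d)}$ for classes of VC dimension $d$. Block, Dagan, Golowich and Rakhlin (2022) treat real-valued classes with further powers of $\log n$, and Block and Polyanskiy (2023) allow divergence constraints. None of these bounds is of order $\sqrt n$, so none gives tightness. In this setting we obtain $\sqrt{n\log(eK)}$ times the classical entropy integral.

Our proof has two ingredients. Cattaneo et al.\ (2025) pad a martingale with Gaussian noise until its quadratic variation is known in advance. We pad with Poisson points until the whole compensator is known, which displays the data as an adaptive selection from an independent pool. Related constructions are the soft local times of Popov and Teixeira (2015) and the coupling of Haghtalab et al.\ (2024). The second ingredient, which is the main novelty, is a chaining argument along randomized sequential codes. Their length depends on the pool only through the logarithm of the fraction selected.

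Section~\ref{sec:main} states the main results, Section~\ref{sec:app} gives two applications, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}

The letter $C$ denotes a universal constant which may change between appearances. Sample spaces are standard Borel. Throughout, $\cF$ is a countable class of measurable functions with a finite measurable envelope $F$; pointwise measurable classes are handled in the usual way. For a signed measure $\mu$ we write $\mu f=\int f\,d\mu$ and $\|\mu\|_\cF=\sup_{f\in\cF}|\mu f|$. The uniform entropy and its integral are
\[
H(\varepsilon)=\sup_Q\log N\big(\varepsilon\|F\|_{Q,2},\cF,L^2(Q)\big),
\qquad
J=\int_0^1\sqrt{1+H(\varepsilon)}\,d\varepsilon,
\]
where $N$ is the covering number, $\|F\|_{Q,2}^2=QF^2$, and $Q$ ranges over finitely supported probability measures with $QF^2>0$. Relative entropy is written $\KL$. Probability spaces are enlarged whenever necessary.

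\section{Main results}\label{sec:main}

Let $X_1,\ldots,X_n$ take values in $\cX$ and be adapted to a filtration $\cH_0,\ldots,\cH_n$, with $\E[F(X_i)]<\infty$. Write $P_i$ for the conditional law of $X_i$ given $\cH_{i-1}$, and define
\[
S_n(f)=\sum_{i=1}^n\big(f(X_i)-P_if\big),
\qquad
\bar P_n=\frac1n\sum_{i=1}^nP_i .
\]
The martingale empirical processes of Cattaneo et al.\ (2025) correspond to $P_if=0$ for all $f\in\cF$.

\begin{theorem}[Maximal inequality for martingale empirical processes]\label{thm:max}
Let $P$ be any non-random probability measure with respect to which $\bar P_n$ almost surely has a density $\bar p_n$. Then
\[
\E\big[\|S_n\|_\cF\big]\le CJ\sqrt n\left(\|F\|_{P,2}
+\int_0^\infty\E\Big[\bar P_n\big(F^2\,\I\{\log\bar p_n>u^2\}\big)\Big]^{1/2}du\right).
\]
\end{theorem}

If the data are independent, we may take $P=\bar P_n$. The integral then vanishes, leaving the classical inequality (van der Vaart and Wellner, 1996, Theorem~2.14.1). In general, the class enters only through $J$ and $F$, and the dependence enters only through the average predictive density. The data need not be stationary, and the class may vary with $n$.

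\subsection{User-friendly formulation of the main result}

For bounded classes, the information term can be expressed through familiar quantities.

\begin{proposition}[Simplified maximal inequalities]\label{pro:simple}
In the setting of Theorem~\ref{thm:max}, let $F=1$.
\begin{enumerate}[label=(\roman*)]
\item If $\bar P_n\le KP$ almost surely for a constant $K$, then $\E[\|S_n\|_\cF]\le CJ\sqrt{n\log(eK)}$.
\item With $\kappa=\E[\KL(\bar P_n\|P)]$, we have $\E[\|S_n\|_\cF]\le CJ\sqrt{n(1+\kappa)\log 2n}$.
\end{enumerate}
\end{proposition}

A direct comparison with an independent sample gives the factor $\sqrt K$ in (i). For VC-type classes one can do better by refining a net by a power of $K$, which is cheap. When $H(\varepsilon)$ grows like a power of $1/\varepsilon$, however, such a refinement itself costs a power of $K$. Proposition~\ref{pro:simple} shows that the cost is at most $\sqrt{\log(eK)}$ for all of these classes.

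\subsection{Stationary martingales}

Now let $X_i=X_0\circ\theta^i$ be adapted to a filtration $\cH_i=\theta^{-i}\cH_0$ for $i\in\mathbb Z$, where $\theta$ is invertible and measure-preserving with invariant $\sigma$-algebra $\mathcal I$. Let $P$ be the law of $X_0$. Suppose that for some $m\ge1$ the conditional law of $X_i$ given $\cH_{i-m}$ has a density $p_i$ with respect to $P$, and define the information density
\[
\iota=\log p_0(X_0).
\]
Its mean is the mutual information between $X_0$ and $\cH_{-m}$. Taking $m>1$ allows $X_i$ to contain lagged variables. The process $S_n$ is still centered at the one-step laws $P_i$.

\begin{theorem}[Strong approximation for stationary martingale empirical processes]\label{thm:clt}
Suppose that $J<\infty$, $PF^2<\infty$ and
\begin{equation}\label{eq:info}
\int_0^\infty\E\big[F(X_0)^2\,\I\{\iota>u^2\}\big]^{1/2}\,du<\infty .
\end{equation}
Then $S_n/\sqrt n$ converges weakly in $\ell^\infty(\cF)$ to a tight process $T$. Its law is the mixture of centered Gaussian laws with random covariance
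\[
\Sigma(f,f')=\E\big[P_0(ff')-P_0f\,P_0f'\mid\mathcal I\big].
\]
Moreover, there are copies $T_n$ of $T$ with $\|S_n/\sqrt n-T_n\|_\cF\to_\P0$. If $p_0$ is bounded by a constant, the same conclusions hold for every $P$-Donsker class, with no entropy condition.
\end{theorem}

For i.i.d.\ data $\iota=0$, and this is Pollard's theorem. For ergodic data $T$ is Gaussian, and the result is a uniform version of the Billingsley--Ibragimov theorem. When $F$ is bounded, \eqref{eq:info} holds as soon as $\iota\vee0$ has a finite moment of some order greater than one.

Theorem~\ref{thm:clt} gives no rate, since nothing is assumed about the speed at which the quadratic variation converges. The oscillation bound in its proof is non-asymptotic, and it can be combined with any finite-dimensional coupling when such information is available.

\subsection{Sharpness of the information condition}

Say that a class $\cC$ of $\{0,1\}$-valued functions on $\cW$ \emph{contains all thresholds} if, for every $D\ge1$, there are $x_0,\ldots,x_{D-1}\in\cW$ and $c_0,\ldots,c_{D-1}\in\cC$ with $c_a(x_b)=\I\{b<a\}$. Half-lines, orthants, half-spaces and balls are examples. The property is equivalent to infinite Littlestone dimension (see Alon, Livni, Malliaris and Moran, 2019).

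\begin{theorem}[Necessity of the information condition]\label{thm:sharp}
Let $\cC$ be a countable measurable class which contains all thresholds. Let $\psi:[1,\infty)\to(0,1]$ be non-increasing with $\int_1^\infty\psi(u^2)^{1/2}\,du=\infty$. Then there is a stationary ergodic sequence $X_i=(W_i,\xi_i)$, in which $\xi_i$ is a Rademacher variable independent of $(\cH_{i-1},W_i)$, such that with $m=1$,
\[
\P(\iota>t)\le\psi(t)\quad\text{for all }t\ge2,
\]
and yet $n^{-1/2}\sup_{c\in\cC}\sum_{i=1}^n\xi_ic(W_i)$ is not bounded in probability.
\end{theorem}

The functions $(w,e)\mapsto ec(w)$ have the same uniform entropy as $\cC$. So for each VC class of infinite Littlestone dimension, a bound $\psi$ on the tail of $\iota$ guarantees the uniform central limit theorem for these processes \emph{if and only if} $\int_1^\infty\psi(u^2)^{1/2}\,du<\infty$. The assumption on $\cC$ cannot be dropped, because classes of finite Littlestone dimension satisfy a bound of order $\sqrt n$ for all adapted data (Alon et al., 2021a).

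The choice $\psi(t)=1/(t\log^2(et))$ shows that finite mutual information is insufficient. Hence the factor $\log 2n$ in Proposition~\ref{pro:simple}(ii) cannot be replaced by a constant.

The form of \eqref{eq:info} is explained by binary search. An observation drawn from a predictable dyadic interval of depth $k$ carries about $k$ units of information. Spending a fraction $\pi_k$ of the sample at that depth adds about $\sqrt{n\pi_k}$ to the supremum. Condition \eqref{eq:info} is exactly the tail bound which forces $\sum_k\sqrt{\pi_k}$ to be finite.

\section{Applications}\label{sec:app}

\subsection{Specification tests for time series}

In many time series models, the information condition reduces to a logarithmic moment.

\begin{corollary}[Time series with bounded predictive densities]\label{cor:ts}
Let $(Y_i)_{i\in\mathbb Z}$ be stationary in $\R^d$ with its natural filtration, and let $X_i=(Y_{i-m+1},\ldots,Y_i)$. Suppose that $Y_0$ has a conditional Lebesgue density given $\cH_{-1}$ which is bounded by a constant. Assume that $F\in L^q(P)$ for some $q\in(2,\infty]$, and that $\E[\log^a(e+\|Y_0\|_\infty)]<\infty$ for some $a$ with $a(1-2/q)>1$. If $J<\infty$, then the conclusions of Theorem~\ref{thm:clt} hold.
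\end{corollary}

The density assumption holds in any scalar model $Y_i=\mu_i+\sigma_i\varepsilon_i$ where $\mu_i$ and $\sigma_i$ are predictable, $\sigma_i$ is bounded away from zero, and $\varepsilon_i$ is independent of the past with a bounded density. Long memory is allowed.

To test the hypothesis $\E[Y_i\mid\cH_{i-1}]=\mu(W_i)$, where $W_i=(Y_{i-m+1},\ldots,Y_{i-1})$, one uses the marked process $n^{-1/2}\sum_i(Y_i-\mu(W_i))g(W_i)$. Koul and Stute (1999) and Escanciano (2007) studied such processes when $g$ is the indicator of a half-line or an orthant. Corollary~\ref{cor:ts} gives the null limit over every bounded class of weights $g$ with a finite uniform entropy integral.

\subsection{Sequential Rademacher complexity}

\begin{corollary}[Smoothed and finite designs]\label{cor:seq}
Let $\cF$ be a class on $\cW$ with $F=1$. Let $(W_i,\xi_i)$ be adapted, with $\xi_i$ Rademacher and independent of $(\cH_{i-1},W_i)$. Suppose that the conditional law of each $W_i$ given $\cH_{i-1}$ is at most $KQ$, for a constant $K$ and a fixed probability measure $Q$. Then
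\[
\E\bigg[\sup_{f\in\cF}\Big|\sum_{i=1}^n\xi_if(W_i)\Big|\bigg]\le CJ\sqrt{n\log(eK)} .
\]
If $\cW$ is finite, the hypothesis always holds with $K=|\cW|$.
\end{corollary}

This quantity controls minimax regret in smoothed online learning. For classes with $J<\infty$, the corollary removes every factor of $\log n$ from the bounds of Haghtalab et al.\ (2024) and Block et al.\ (2022). Its dependence on $K$ matches the lower bound in the former paper. On a finite domain, it shows that sequential complexity exceeds the classical entropy bound by a factor of at most $C\sqrt{\log(e|\cW|)}$.

\section{Conclusion}\label{sec:conc}

We extended Pollard's maximal inequality and central limit theorem to martingales under an information condition, and showed that this condition cannot be weakened. For bounded predictive densities, our limit theorem covers every Donsker class. We do not know whether, under \eqref{eq:info} alone, a finite entropy integral can be relaxed to the universal Donsker property.

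\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021a). Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}.
\item Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021b). A theory of PAC learnability of partial concept classes. \emph{FOCS}.
\item Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. \emph{STOC}.
\item Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. \emph{J. Theoret. Probab.}, 7.
\item Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.}, 8.
\item Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. \emph{COLT}.
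\item Block, A., Dagan, Y., and Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. \emph{COLT}.
\item Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}.
\item Cattaneo, M. D., Masini, R. P., and Underwood, W. G. (2025). Yurinskii's coupling for martingales. \emph{Ann. Statist.}; arXiv:2210.00362.
\item Cattaneo, M. D., Masini, R. P., and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\item Doukhan, P., Massart, P., and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31.
\item Escanciano, J. C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. \emph{J. Multivariate Anal.}, 98.
\item Fang, X., Koike, Y., and Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
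\item Haghtalab, N., Roughgarden, T., and Shetty, A. (2024). Smoothed analysis with adaptive adversaries. \emph{J. ACM}, 71.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kitaev, A. Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\item Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.}, 27.
\item Levental, S. (1989). A uniform CLT for uniformly bounded families of martingale differences. \emph{J. Theoret. Probab.}, 2.
\item Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. \emph{Ann. Probab.}, 28.
\item Nishiyama, Y. (2026). From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739.
\item Pollard, D. (1982). A central limit theorem for empirical processes. \emph{J. Austral. Math. Soc. Ser. A}, 33.
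\item Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.}, 17.
\item Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161.
\item Rio, E. (1998). Processus empiriques absolument r\'eguliers et entropie universelle. \emph{Probab. Theory Related Fields}, 111.
\item Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
\item van der Vaart, A. W. and van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. \emph{Ann. Probab.}, 33.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\appendix
\section{Proofs of main results}\label{sec:proofs}

\subsection{Preliminary lemmas}

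An \emph{adaptive sample} from a finite set $I$ is a sequence $(l_i,\xi_i)_{i\le n}$, together with a filtration $(\cG_i)$, such that:
\begin{itemize}[itemsep=0pt]
\item $l_i\in I\cup\{\partial\}$ is $\cG_{i-1}$-measurable, and no element of $I$ occurs twice;
\item $\xi_i$ is a $\cG_i$-measurable Rademacher variable independent of $\cG_{i-1}$.
\end{itemize}
Steps with $l_i=\partial$ are idle, and they are omitted from all sums and lists.

Call random sets $E_1,\ldots,E_n\subseteq\cX$ \emph{predictable} if $\I\{x\in E_i\}$ is jointly measurable with respect to $\cH_{i-1}$ and the Borel sets of $\cX$. For such sets, put
\[
\nu_i=P_i(\,\cdot\cap E_i),\qquad
S^E=\sum_{i=1}^n\big(\I\{X_i\in E_i\}\delta_{X_i}-\nu_i\big).
\]
The first lemma combines symmetrization with Le Cam's Poissonization. Its content is that the signs remain unpredictable after the whole pool has been revealed.

\begin{lemma}[Poisson completion]\label{lem:pool}
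Suppose that $\sum_i\nu_i\le\mu$ almost surely, for a non-random finite measure $\mu$. Then there is a Poisson process $\mathsf N=\sum_{l\in I}\delta_{y_l}$ with intensity $\mu$, and a sequence $(l_i,\xi_i)$ which conditionally on $\mathsf N$ is an adaptive sample from $I$, such that
\[
\E\big[\|S^E\|_\cF\big]\le4\,\E\bigg[\Big\|\sum_i\xi_i\delta_{y_{l_i}}\Big\|_\cF\bigg],
\qquad
\E\Big[\sum_iF(y_{l_i})^2\Big]\le\E\Big[\sum_i\nu_iF^2\Big].
\]
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:pool})]
Conditionally on $\cH_n$, and independently for each $i$, draw independent variables $X_i',Z_{i2},Z_{i3},\ldots$ with law $P_i$, a Poisson variable $k_i$ with mean one, and a Rademacher variable $\xi_i$. Let $\cH_i'$ be generated by $\cH_i$ and the variables drawn at steps $1,\ldots,i$. The laws used at steps before $i$ are $\cH_{i-1}$-measurable, so $X_i$ still has law $P_i$ given $\cH'_{i-1}$.

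Set $Z_{i1}=X_i$ if $\xi_i=1$ and $Z_{i1}=X_i'$ otherwise. Given $\cH'_{i-1}$, the variables $\xi_i,k_i,Z_{i1},Z_{i2},\ldots$ are then independent, and each $Z_{ij}$ has law $P_i$. Define
\[
\mathsf N_i=\sum_{j\le k_i}\I\{Z_{ij}\in E_i\}\delta_{Z_{ij}} .
\]
Let $Y_i=Z_{i1}$ if $k_i\ge1$ and $Z_{i1}\in E_i$, and let $Y_i=\partial$ otherwise, with $\delta_\partial=0$. Given $\cH'_{i-1}$, the process $\mathsf N_i$ is Poisson with intensity $\nu_i$, and $\delta_{Y_i}$ has mean $(1-e^{-1})\nu_i$. This gives the second inequality for the points $Y_i$. The first follows by Jensen's inequality from
\[
\E\Big[\sum_i\xi_i\delta_{Y_i}\Bigm|\cH_n\Big]=\tfrac12(1-e^{-1})\,S^E .
\]

Let $\mu_i=\mu-\sum_{j\le i}\nu_j$. Given $\cH_n'$, draw a Poisson process $\mathsf N_{n+1}$ with intensity $\mu_n$. Put $\mathsf R_i=\sum_{j=i+1}^{n+1}\mathsf N_j$ and $\mathsf N=\mathsf R_0$. We claim that $\mathsf R_i$ is Poisson with intensity $\mu_i$ given $\cH_i'$. This is true for $i=n$. Suppose it holds for some $i\ge1$. Since $\mu_i$ is $\cH'_{i-1}$-measurable, the three objects $\mathsf R_i$, $(\mathsf N_i,Y_i)$ and $\xi_i$ are independent given $\cH'_{i-1}$. The claim for $i-1$ follows by superposition.

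Thus $\mathsf N$ is Poisson with intensity $\mu$. The same conditional independence shows that $\xi_i$ is independent of $\cG_{i-1}=\cH'_{i-1}\vee\sigma(\mathsf N,\mathsf N_i,Y_i)$. With $\cG_n=\cH'_n\vee\sigma(\mathsf N)$, these $\sigma$-algebras form a filtration. Enumerate the points of $\mathsf N$ with multiplicity, as a measurable function of $\mathsf N$. Let $l_i$ be the least unused index with $y_{l_i}=Y_i$, or $\partial$ if $Y_i=\partial$.
\end{proof}

The next lemma is a standard substitute for the union bound. It was used for chaining by Audibert and Bousquet (2007).

\begin{lemma}[A variational inequality]\label{lem:var}
Take an adaptive sample and a finite probability space $(\Omega,\Pi)$. For each $\omega\in\Omega$, let $u_i^\omega$ be bounded and $\cG_{i-1}$-measurable. Then every random probability measure $\rho$ on $\Omega$ satisfies
\[
\E\bigg[\int\sum_i\xi_iu_i^\omega\,d\rho\bigg]
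\le\bigg(2\,\E\big[\KL(\rho\|\Pi)\big]\;\E\bigg[\int\sum_i(u_i^\omega)^2\,d\rho\bigg]\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:var})]
For $\lambda>0$, let $h(\omega)=\lambda\sum_i\xi_iu_i^\omega-\frac{\lambda^2}2\sum_i(u_i^\omega)^2$. Then $\E[e^{h(\omega)}]\le1$, and $\int h\,d\rho\le\KL(\rho\|\Pi)+\log\int e^h\,d\Pi$. Take expectations, apply Jensen's inequality to the logarithm, and optimize over $\lambda$.
\end{proof}

A \emph{partial class} is a set $\cC\subseteq\{-1,1,*\}^I$. It \emph{shatters} $A\subseteq I$ if every element of $\{-1,1\}^A$ is the restriction of a member of $\cC$. The following lemma is the key step. It uses Pajor's count of shattered sets, which Alon et al.\ (2021b) applied to partial classes, to build a randomized cover of the kind considered by Alon et al.\ (2021a) and Block et al.\ (2021). The new device is to count only within a sparse random subset of $I$, averaging over the part of that subset which has not yet been visited.

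\begin{lemma}[Sequential coding of a partial class]\label{lem:code}
Let $I$ be finite, with weights $b_l>0$ and $B=\sum_{l\in I}b_l^2$. Let $\cC$ be a non-empty partial class which shatters no set with more than $V$ elements, for an integer $V\ge1$. Fix $s>0$ and $\delta\in(0,1/8]$, and put $L=\log(e+B/s)$.

There are a finite probability space $(\Omega,\Pi)$ and outputs $o_i^\omega=o^\omega(l_1,\ldots,l_i)\in\{-1,1\}$ with the following property. For every list $l_1,\ldots,l_t$ of distinct elements of $I$ and every $c\in\cC$, some probability measure $\rho$ on $\Omega$ satisfies
\[
\int\sum_{i=1}^tb_{l_i}^2\,\I\{c(l_i)=-o_i^\omega\}\,d\rho\le\delta s,
\qquad
\KL(\rho\|\Pi)\le CVL\log^2(1/\delta)\bigg(1+\frac1s\sum_{i=1}^tb_{l_i}^2\bigg).
\]
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:code})]
Set $\Lambda=L+\log(1/\delta)$, $D=10V\Lambda$ and $q=D/(\delta s)$, and let $q_l=1\wedge qb_l^2$.

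\proofpart{1}{counting shattered sets}
Let $\sh(\cD,A)$ be the number of subsets of $A$ shattered by $\cD\subseteq\cC$. The empty set is counted when $\cD\neq\emptyset$. Write $\cD^{l,z}=\{c'\in\cD:c'(l)=z\}$ for $z=\pm1$. No set shattered by $\cD^{l,z}$ contains $l$, so $\sh(\cD^{l,z},A)$ does not depend on whether $l\in A$. If a set is shattered by both $\cD^{l,1}$ and $\cD^{l,-1}$, then its union with $\{l\}$ is shattered by $\cD$. Hence for $l\in A$,
\begin{equation}\label{eq:pajor}
\sh(\cD,A)\ge\sh(\cD^{l,1},A)+\sh(\cD^{l,-1},A)\ge2\sqrt{\sh(\cD^{l,1},A)\,\sh(\cD^{l,-1},A)} .
\end{equation}

\proofpart{2}{defining the outputs}
Let $\omega=(a_l,e_l)_{l\in I}$. Under $\Pi$ these pairs are independent, the \emph{mark} $a_l$ is Bernoulli$(q_l)$, and the \emph{correction} $e_l$ is Bernoulli$(\delta a_l)$ given $a_l$. Let $A=\{l:a_l=1\}$. For a fixed class $\cD$, define
\[
\Phi_i(\cD)=\E_\Pi\big[\log_2\sh(\cD,A)\mid a_{l_1},\ldots,a_{l_i}\big],
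\]
which is $-\infty$ if $\cD$ is empty and non-negative otherwise.

Start from $\cD_0=\cC$. At step $i$, let the guess $z_i$ be the sign $z$ which maximizes $\Phi_{i-1}(\cD_{i-1}^{l_i,z})$, taking $z_i=1$ in a tie. If $e_{l_i}=0$, output $z_i$ and set $\cD_i=\cD_{i-1}$. If $e_{l_i}=1$, output $-z_i$ and set $\cD_i=\cD_{i-1}^{l_i,-z_i}$. The output at step $i$ depends only on $\omega$ and $l_1,\ldots,l_i$.

We have $\sh(\cC,A)\le\sum_{k\le V}\binom{|A|}k\le(e+e|A|/V)^V$ and $\E_\Pi[|A|]\le qB\le10V\Lambda e^\Lambda$. Since $\Lambda\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:start}
\Phi_0(\cC)\le V\log_2\big(20e^{1+2\Lambda}\big)\le D .
\end{equation}

\proofpart{3}{bounding the number of corrections}
Fix the list and $c$. Under $\rho$, draw the marks as under $\Pi$, and successively set
\[
e_{l_i}=a_{l_i}\,\I\{c(l_i)=-z_i\}.
\]
Draw the corrections of unvisited elements as under $\Pi$. Then $c\in\cD_i$ for every $i$. Also, $\cD_{i-1}$ and $z_i$ are functions of $a_{l_1},\ldots,a_{l_{i-1}}$, so $\E_\rho[\Phi_i(\cD_{i-1})]=\E_\rho[\Phi_{i-1}(\cD_{i-1})]$.

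By Part 1, $\Phi_i$ and $\Phi_{i-1}$ agree on the two classes $\cD_{i-1}^{l_i,\pm1}$. If $e_{l_i}=1$, then $l_i\in A$ and $\cD_i$ attains the smaller of these two values, so \eqref{eq:pajor} gives $\Phi_i(\cD_{i-1})\ge1+\Phi_i(\cD_i)$. In all cases, therefore, $e_{l_i}\le\Phi_i(\cD_{i-1})-\Phi_i(\cD_i)$. Taking expectations, summing, and using \eqref{eq:start} with $\Phi_t(\cD_t)\ge0$, we obtain
\begin{equation}\label{eq:corr}
\E_\rho\Big[\sum_ie_{l_i}\Big]\le D .
\end{equation}

\proofpart{4}{conclusion}
The event $c(l_i)=-o_i^\omega$ occurs exactly when $c(l_i)=-z_i$ and $a_{l_i}=0$. The mark $a_{l_i}$ is independent of $z_i$, and $b_l^2(1-q_l)\le q_l/q$ for every $l$. Thus
\[
b_{l_i}^2\,\rho\big(c(l_i)=-o_i^\omega\big)\le\frac{q_{l_i}}q\,\rho\big(c(l_i)=-z_i\big)=\frac1q\,\E_\rho[e_{l_i}].
\]
By \eqref{eq:corr} the sum over $i$ is at most $D/q=\delta s$. Finally,
\[
\KL(\rho\|\Pi)=\E_\rho\bigg[\sum_i\Big(e_{l_i}\log\frac1\delta+(a_{l_i}-e_{l_i})\log\frac1{1-\delta}\Big)\bigg]
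\le D\log\frac1\delta+2\delta q\sum_ib_{l_i}^2 .
\]
The result follows since $\delta q=D/s$ and $D\le20VL\log(1/\delta)$.
\end{proof}

We now chain these codes. A real number is recorded through the quadrants of its dyadic multiples, as in the phase estimation scheme of Kitaev (1995). This costs only two partial classes at each scale.

\begin{lemma}[Entropy bound for adaptive samples]\label{lem:chain}
Let $(y_l)_{l\in I}$ be finitely many fixed points of $\cX$, with $B=\sum_lF(y_l)^2$. If an adaptive sample from $I$ satisfies $\E[\sum_iF(y_{l_i})^2]\le s$ for some $s>0$, then
\[
\E\bigg[\Big\|\sum_i\xi_i\delta_{y_{l_i}}\Big\|_\cF\bigg]\le CJ\sqrt{s\log(e+B/s)} .
\]
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:chain})]
Discard the points at which $F=0$. Put $b_l=F(y_l)$, $g_f(l)=f(y_l)/b_l\in[-1,1]$ and $L=\log(e+B/s)$. By monotone convergence, and by repeating the argument for $-\cF$, it suffices to bound the expected maximum of $\sum_i\xi_ib_{l_i}g_f(l_i)$ over a finite subset of $\cF$. Let $g^*$ be a maximizing $g_f$.

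\proofpart{1}{reducing to partial classes}
For $j\ge1$ and $r\in\{0,1\}$, let $\sigma_{jr}(y)$ be the sign of $\sin(2^jy+r\pi/2)$ when this number is at least $1/5$ in absolute value, and let $\sigma_{jr}(y)=*$ otherwise. Define $\cC_{jr}=\{\sigma_{jr}\circ g_f:f\in\cF\}$.

Suppose that $\cC_{jr}$ shatters a set of size $V$. By the Varshamov--Gilbert bound, there are at least $e^{V/8}$ sign patterns on this set, any two of which differ in at least $V/4$ places. Where two patterns differ, the corresponding functions $g_f$ differ by at least $2^{1-j}/5$. Let $Q$ put mass proportional to $b_l^{-2}$ on each shattered point $y_l$. The corresponding functions $f$ are then separated by $2^{-j}\|F\|_{Q,2}/5$ in $L^2(Q)$. Therefore
\[
V\le V_j:=1\vee\lceil8H(2^{-j-4})\rceil,
\qquad\text{and}\qquad
\sum_{j\ge1}2^{-j}\sqrt{V_j}\le CJ .
\]

\proofpart{2}{constructing predictable approximations}
For $k\ge1$, $j\le k$ and $r\in\{0,1\}$, apply Lemma~\ref{lem:code} to $\cC_{jr}$ with $\delta=8^{-(k-j+1)}$. Use a separate probability space for each triple $(k,j,r)$, and call the outputs $o_i^{kjr}$. For fixed $k$, let $\Pi_k$ be the product of the $2k$ measures $\Pi$. Let $\rho_k$ be the product of the measures $\rho$ associated with the realized list and the targets $\sigma_{jr}\circ g^*$. Then
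\begin{equation}\label{eq:kl}
\E\big[\KL(\rho_k\|\Pi_k)\big]\le CL\sum_{j\le k}(k-j+1)^2\,V_j .
\end{equation}

Fix $k$ and $i$. Say that $y\in[-1,1]$ \emph{fits} scale $j$ if $\sigma_{jr}(y)\ne-o_i^{kjr}$ for both values of $r$. Choose $\hat g_i^k\in[-1,1]$, as a fixed function of the $2k$ outputs, to fit as long an initial run of scales $1,2,\ldots$ as possible. For each fixed point of the product space, $\hat g_i^k$ is $\cG_{i-1}$-measurable. Put $\hat g_i^0=0$, with $\Pi_0=\rho_0$ trivial.

If $y$ and $y'$ both fit scale $j$, then $2^jy$ and $2^jy'$ lie modulo $2\pi$ in one arc of length $\pi/2+2\arcsin(1/5)<2$. Since $2\pi-4>2$, the bound $2^j|y-y'|\le4$ then implies $2^j|y-y'|\le2$. By induction, two points of $[-1,1]$ which fit scales $1,\ldots,j$ are within $2^{1-j}$ of each other. Considering the first scale which $g^*(l_i)$ fails to fit, we find
\[
\big(\hat g_i^k-g^*(l_i)\big)^2\le4^{1-k}+\sum_{j\le k}\sum_{r=0}^14^{2-j}\,\I\big\{\sigma_{jr}(g^*(l_i))=-o_i^{kjr}\big\}.
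\]
By the first bound in Lemma~\ref{lem:code}, for every $k\ge0$,
\begin{equation}\label{eq:dist}
\E\bigg[\int\sum_ib_{l_i}^2\big(\hat g_i^k-g^*(l_i)\big)^2d\rho_k\bigg]
\le4^{1-k}s+2s\sum_{j\le k}4^{2-j}8^{-(k-j+1)}\le12\cdot4^{-k}s .
\end{equation}

\proofpart{3}{chaining}
Apply Lemma~\ref{lem:var} to $u_i=b_{l_i}(\hat g_i^k-\hat g_i^{k-1})$, with the measures $\Pi_k\otimes\Pi_{k-1}$ and $\rho_k\otimes\rho_{k-1}$. The left-hand sides telescope in $k$. Their sum converges to $\E[\sum_i\xi_ib_{l_i}g^*(l_i)]$ by \eqref{eq:dist} and the Cauchy--Schwarz inequality, because $n$ is fixed. Hence \eqref{eq:kl} and \eqref{eq:dist} give
\begin{align*}
\E\Big[\sum_i\xi_ib_{l_i}g^*(l_i)\Big]
&\le C\sqrt{sL}\sum_{k\ge1}2^{-k}\sum_{j\le k}(k-j+1)\sqrt{V_j}\\
&\le C\sqrt{sL}\sum_{j\ge1}2^{-j}\sqrt{V_j}\le CJ\sqrt{sL}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Martingales with a dominated compensator]\label{lem:dom}
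Suppose that $\sum_i\nu_i\le\mu$ almost surely, for a non-random finite measure $\mu$.
\begin{enumerate}[label=(\roman*)]
\item If $(y_l)$ is a Poisson process with intensity $\mu$ and $(\eta_l)$ are independent Rademacher signs, then $\E[\|S^E\|_\cF]\le4\,\E[\|\sum_l\eta_l\delta_{y_l}\|_\cF]$.
\item If $\E[\sum_i\nu_iF^2]\le s$ with $s>0$, then $\E[\|S^E\|_\cF]\le CJ\sqrt{s\log(e+\mu F^2/s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:dom})]
Apply Lemma~\ref{lem:pool} and condition on $\mathsf N$.

For (i), extend the sample by visiting each remaining point with a new independent sign. By Jensen's inequality, the expected norm does not decrease. For fixed $z\in\{-1,1\}^I$, the product $\prod_i(1+\xi_iz_{l_i})$ is the final value of a martingale with mean one. It equals $2^{|I|}$ if the signs attached to the points form the pattern $z$, and zero otherwise. The attached signs are therefore uniformly distributed.

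For (ii), apply Lemma~\ref{lem:chain} conditionally on $\mathsf N$. The function $(s,B)\mapsto s\log(e+B/s)$, set to zero at $s=0$, is jointly concave and non-decreasing in each argument, and so is its square root. Since $\E[\sum_lF(y_l)^2]=\mu F^2$, Jensen's inequality completes the proof.
\end{proof}

\subsection{Main results}

We choose finite, jointly measurable versions of all densities, and put $K_j=\exp(2^j)$ for $j\ge0$. We may assume $0<PF^2<\infty$ whenever $J$ is used. Suppose that predictable sets satisfy $\sum_i\nu_i\le nK_jP$ and $\E[\sum_i\nu_iF^2]\le nv_j$. Lemma~\ref{lem:dom}(ii) with $s=n(v_j+PF^2/K_j)$ then gives
\begin{equation}\label{eq:level}
\E\big[\|S^E\|_\cF\big]\le CJ\sqrt n\;2^{j/2}\big(\sqrt{v_j}+K_j^{-1/2}\|F\|_{P,2}\big).
\end{equation}
Also, every non-increasing function $v\ge0$ satisfies
\begin{equation}\label{eq:cond}
\sum_{j\ge1}2^{j/2}\sqrt{v(2^{j-1})}\le C\int_0^\infty\sqrt{v(u^2)}\,du .
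\end{equation}

\begin{proof}[Proof (Theorem~\ref{thm:max})]
Each $P_i\le n\bar P_n$ has a density $p_i$ with respect to $P$. Let $G_i=\sum_{k\le i}p_k$, so that $G_n=n\bar p_n$. Partition $\cX$ into the predictable sets
\[
E_i^0=\{G_i\le nK_0\},\qquad E_i^j=\{nK_{j-1}<G_i\le nK_j\}\quad\text{for }j\ge1 .
\]
Then $S_n=\sum_{j\ge0}S^{E^j}$. Since $G_i$ increases with $i$, the function $\sum_ip_i\I_{E_i^j}$ is at most $nK_j$. For $j\ge1$ it is also at most $n\bar p_n\I\{\bar p_n>K_{j-1}\}$.

Let $v(t)=\E[\bar P_n(F^2\I\{\log\bar p_n>t\})]$. Then \eqref{eq:level} applies with $v_0=ePF^2$, and with $v_j=v(2^{j-1})$ for $j\ge1$. Sum over $j$ using \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{pro:simple})]
In (i), the integrand in Theorem~\ref{thm:max} is at most one, and it vanishes for $u^2\ge\log K$.

For (ii), we may assume $1+\kappa\le n$, because $\|S_n\|_\cF\le2n$. Keep the notation of the previous proof. Since $x\log x\ge-1$, we have $\int_0^\infty v(t)\,dt\le1+\kappa$, and hence $\sum_{j\ge1}2^jv_j\le4(1+\kappa)$. Let $j_n=\lceil\log_2n\rceil$. By \eqref{eq:level} and the Cauchy--Schwarz inequality, the levels $j\le j_n$ contribute at most $CJ\sqrt{n(1+\kappa)\log2n}$. The remaining levels together have expected total variation at most $2nv(n)\le2(1+\kappa)\le2\sqrt{n(1+\kappa)}$.
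\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:clt})]
Under either set of assumptions $\cF$ is $P$-Donsker, by Pollard's theorem in the first case. Let $\cF_\delta=\{f-f':f,f'\in\cF,\ P(f-f')^2\le\delta^2\}$. Since $PF<\infty$, the Donsker property implies that $\cF$ is totally bounded in $L^2(P)$ and that
\begin{equation}\label{eq:iid}
\lim_{\delta\to0}\limsup_{k\to\infty}\frac1{\sqrt k}\,\E\bigg[\Big\|\sum_{l=1}^k\eta_l\delta_{y_l}\Big\|_{\cF_\delta}\bigg]=0
\end{equation}
for i.i.d.\ points $y_l\sim P$ and independent signs $\eta_l$ (van der Vaart and Wellner, 1996, Lemma~2.3.11 and Corollary~2.3.12). By conditioning and Jensen's inequality, \eqref{eq:iid} remains true when the number of terms is Poisson with mean $k$.

\proofpart{1}{bounding the oscillations when $m=1$}
Fix $j_0\ge0$. Let $E_i=\{p_i\le K_{j_0}\}$, and let $E_i^j=\{K_{j-1}<p_i\le K_j\}$ for $j>j_0$. With $v(t)=\E[F(X_0)^2\I\{\iota>t\}]$, stationarity and \eqref{eq:level} yield
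\[
\frac{\E[\|S_n\|_{\cF_\delta}]}{\sqrt n}\le\frac{\E[\|S^E\|_{\cF_\delta}]}{\sqrt n}
+CJ\sum_{j>j_0}2^{j/2}\Big(\sqrt{v(2^{j-1})}+K_j^{-1/2}\|F\|_{P,2}\Big).
\]
Apply Lemma~\ref{lem:dom}(i) to $\cF_\delta$ with $\mu=nK_{j_0}P$. By \eqref{eq:iid}, the first term vanishes as $n\to\infty$ and then $\delta\to0$. The second vanishes as $j_0\to\infty$, by \eqref{eq:info} and \eqref{eq:cond}. If $p_0$ is bounded, then $S_n=S^E$ for large $j_0$ and the second term is not needed. In both cases,
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}\,\E\big[\|S_n\|_{\cF_\delta}\big]=0 .
\end{equation}

\proofpart{2}{bounding the oscillations when $m>1$}
Draw $X_i'\sim P_i$ independently given $\cH_n$, and add $X_i'$ to the filtration at time $i$. Both $X_i$ and $X_i'$ have law $p_iP$ given the enlarged past at time $i-m$, and
\[
S_n=\sum_{i=1}^n(\delta_{X_i}-p_iP)-\E\bigg[\sum_{i=1}^n(\delta_{X_i'}-p_iP)\Bigm|\cH_n\bigg].
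\]
Split each sum by the residue of $i$ modulo $m$. Each of the $2m$ pieces is a martingale empirical process whose one-step densities are distributed as $p_0$. This is all that Part 1 used, so \eqref{eq:equi} follows by Jensen's inequality.

\proofpart{3}{conclusion}
For a finite linear combination $f$ of members of $\cF$, the variables $f(X_i)-P_if$ are stationary square-integrable martingale differences. They satisfy Lindeberg's condition, and their average conditional variance tends to $\Sigma(f,f)$ by the ergodic theorem. By Hall and Heyde (1980, Corollary~3.1), $S_n(f)/\sqrt n$ converges to the law with characteristic function $t\mapsto\E[\exp(-t^2\Sigma(f,f)/2)]$. Together with \eqref{eq:equi}, this gives weak convergence to a tight process $T$ whose paths are uniformly continuous in $L^2(P)$ (van der Vaart and Wellner, 1996, Theorems~1.5.4 and~1.5.7, Addendum~1.5.8).

On any finite $\delta$-net of $\cF$, Strassen's theorem couples $S_n/\sqrt n$ and $T$ with an error tending to zero in probability. Extend the coupled vector to a copy $T_n$ of $T$ using a regular conditional distribution on $\R^\cF$. Letting $\delta\to0$ sufficiently slowly with $n$ gives the strong approximation.
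\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:sharp})]
The hypothesis is equivalent to $\sum_j(2^j\psi(2^j))^{1/2}=\infty$. This is preserved when $\psi(t)$ is replaced by $\psi(t)\wedge t^{-1}$, so we assume that $\psi(t)\to0$.

\proofpart{1}{choosing the parameters}
For $j\ge0$, let $\Delta_j=\psi(2^{j+1})-\psi(2^{j+2})$, and put $\pi_k=2^{-j}\Delta_j$ for $2^j\le k<2^{j+1}$. Then $\sum_k\pi_k\le1$ and $\sum_{k>t}\pi_k\le\psi(t)$. Since $\psi(2^{j+1})^{1/2}\le\sum_{l\ge j}\Delta_l^{1/2}$,
\[
\sum_k\sqrt{\pi_k}=\sum_j2^{j/2}\Delta_j^{1/2}\ge\frac14\sum_j2^{j/2}\psi(2^{j+1})^{1/2}=\infty .
\]
Choose disjoint finite integer intervals $A_1,A_2,\ldots$ with $\min A_r\ge3(r+2)$ and $\sum_{k\in A_r}\sqrt{\pi_k}\ge2r$. Then choose $q_r\in(0,2^{-r-1}]$ so small that the integers $m_k=\lfloor\pi_k/q_r\rfloor$, for $k\in A_r$, satisfy
\[
\sum_{k\in A_r}\sqrt{m_k}\ge\frac r{\sqrt{q_r}} .
\]
Note that $M_r=\sum_{k\in A_r}m_k\le1/q_r$. Let $x_b^r$ and $c_a^r$ be a system of thresholds of length $D_r=2^{1+\max A_r}$. Let $Q_r$ be the uniform law on its points, and put $Q=\sum_r2^{-r}Q_r$.

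\proofpart{2}{constructing the sequence}
The sequence is made of i.i.d.\ cycles, and each observation receives a fresh independent sign $\xi_i$. With probability $q_0=1-\sum_{r\ge1}q_r\ge1/2$, a cycle has type $0$ and consists of one observation $W_i\sim Q$.

With probability $q_r$, a cycle has type $r\ge1$ and visits the depths $k\in A_r$ in increasing order, starting from $w_{\min A_r}=0$. At depth $k$ it makes $m_k$ observations
\[
W_i=x^r_{\lfloor D_r(w_k+2^{-k}U_i)\rfloor},
\]
where the $U_i$ are independent and uniform on $[0,1)$. Let $\zeta_k$ be the sum of the $m_k$ signs at this depth, and set $w_{k+1}=w_k+2^{-k-1}\I\{\zeta_k>0\}$.

The mean cycle length $\ell$ lies in $[1,2]$. Take the stationary version of this regenerative sequence, which is ergodic. Let $\cH_i$ record everything drawn up to time $i$, together with the type of the cycle containing time $i+1$ and the position of that time within it.

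The marginal law of $W_0$ is at least $q_0Q/\ell\ge Q/4$. In a cycle of type $0$, therefore, $\iota\le\log4<2$. At depth $k\in A_r$, the conditional law of $W_i$ is at most $2^kQ_r$, so $\iota\le(k+r+2)\log2\le k$. Time $0$ is at this depth with probability $q_rm_k/\ell\le\pi_k$. Hence $\P(\iota>t)\le\psi(t)$ for $t\ge2$.

\proofpart{3}{the contribution of one cycle}
In a cycle of type $r$, let $w$ be the final value of $w_k$ and put $c^*=c^r_{D_rw}$. At depth $k$ we have $c^*(W_i)=\I\{U_i<\vartheta_k\}$, where
\[
\vartheta_k=2^k(w-w_k)=\sum_{l\ge0}2^{-l-1}\I\{\zeta_{k+l}>0\}
\]
and $\zeta_k=0$ outside $A_r$. Let $Z$ be the sum of $\xi_ic^*(W_i)$ over the cycle. Given the signs, $Z$ has variance at most $M_r/4$ and mean
\[
\sum_{l\ge0}2^{-l-1}Z_l,\qquad Z_l=\sum_{k\in A_r}\zeta_k\,\I\{\zeta_{k+l}>0\}.
\]
The $\zeta_k$ are independent and symmetric. Thus $Z_0$ has variance at most $M_r$, and Khintchine's inequality gives $\E[Z_0]=\frac12\sum_k\E[|\zeta_k|]\ge\frac13\sum_k\sqrt{m_k}$. For $l\ge1$ the terms of $Z_l$ are centered and orthogonal, so $\E[Z_l]=0$ and $\E[Z_l^2]\le M_r$. Therefore
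\[
\E[Z]\ge\frac r{6\sqrt{q_r}},\qquad\operatorname{Var}[Z]\le\frac2{q_r} .
\]

\proofpart{4}{conclusion}
Let $n=\lceil8/q_r\rceil$, and let $(\tau,\tau']$ be the first cycle of type $r$ which starts after time $0$. The time to the first renewal is finite and does not depend on $r$. By Wald's identity, the time from that renewal to $\tau'$ has mean $\ell/q_r\le n/4$. Markov's inequality gives $\P(\tau'\le n)\ge1/2-o(1)$ as $r\to\infty$.

The function $c^*$ of this cycle is independent of $\cH_\tau$ and is $\cH_{\tau'}$-measurable. So the sums of $\xi_ic^*(W_i)$ over $1\le i\le\tau\wedge n$ and over $\tau'<i\le n$ each have second moment at most $n$. Since $n\le9/q_r$, Part 3 shows that on $\{\tau'\le n\}$,
\[
\frac1{\sqrt n}\sup_{c\in\cC}\sum_{i=1}^n\xi_ic(W_i)\ge\frac r{18}-R_r,
\qquad\text{where }\sup_r\E[R_r^2]<\infty .
\]
Letting $r\to\infty$ completes the proof.
\end{proof}

\subsection{Applications}

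\begin{proof}[Proof (Corollary~\ref{cor:ts})]
Let $M$ bound the one-step conditional density. The conditional Lebesgue density of $X_0$ given $\cH_{-m}$ is then at most $M^m$. Its expectation $g$ is the Lebesgue density of $P$, so $p_0$ exists and $p_0\le M^m/g$. For every $R>0$,
\[
\P(\iota>t)\le P\big(g<M^me^{-t}\big)\le\P\big(\|X_0\|_\infty>R\big)+(2R)^{md}M^me^{-t}.
\]
Taking $R=e^{t/(2md)}$ gives $\P(\iota>t)=O(t^{-a})$. By H\"older's inequality, the integrand in \eqref{eq:info} is bounded and is $O(u^{-a(1-2/q)})$ as $u\to\infty$. Theorem~\ref{thm:clt} therefore applies.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:seq})]
Take $X_i=(W_i,\xi_i)$, and let $P$ be the product of $Q$ with the Rademacher law. The functions $(w,e)\mapsto ef(w)$ have conditional mean zero and the same uniform entropy as $\cF$, so Proposition~\ref{pro:simple}(i) applies. If $\cW$ is finite, take $Q$ to be uniform.
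\end{proof}

\end{document}
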